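# Lopsided Spiders: The Price of Equal Division in Production Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the snakes and spiders model of Kikuchi, Nishimura, Stachurski and Zhang, each firm must divide subcontracted work equally among its suppliers. We remove this restriction. Under the model's assumptions of strictly convex production costs and increasing, unbounded assembly costs, equal division raises prices by a factor less than $2(1+\tau)$, where $\tau$ is the transaction cost. For every $\tau>0$ this constant is best possible. When assembly costs are convex, equal-division prices invite profitable entry whenever the equilibrium network contains more than one firm with multiple suppliers. We also characterize the assembly costs for which equal division is harmless under every admissible production cost.

**JEL Classification:** C61, D21, D23, L14

## 1. Introduction

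Firms with several suppliers seldom give them equal amounts of work. One supplier may deliver a complex module and run a supply network of its own, while another delivers a simple part. Such differences are easily attributed to technology or luck. It is less clear whether they also arise among identical firms facing no risk, or how much a model loses by ruling them out.

A natural setting for this question is the network version of Coase's (1937) theory of the firm, developed by Kikuchi, Nishimura and Stachurski (2018), Yu and Zhang (2019) and Kikuchi, Nishimura, Stachurski and Zhang (2021), henceforth KNSZ. Each firm chooses a mass $t$ of tasks to subcontract and a number $k$ of suppliers. It pays an assembly cost $g(k)$ and a proportional transaction cost $\tau$. In this model every supplier receives $t/k$ by assumption. We ask whether firms would choose this division, and what it costs to impose it.

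If prices were convex in the mass of tasks, Jensen's inequality would settle the matter. But $k$ is an integer, and Yu and Zhang (2019) observe that the equilibrium price function need not be convex. Without equal division, one must therefore optimize over arbitrary trees. Making a tree symmetric one layer at a time gives no useful bound, since the losses can compound with depth. Nor is there a contraction to damp them, because transaction costs act as a negative discount rate.

We obtain two sets of results. The first determines when symmetry breaks. For convex $g$, equal-division prices withstand entry if and only if every order can be filled at least cost with at most one multi-supplier firm (Theorem 3.1). For general $g$, equal division is harmless under every admissible production cost if and only if $g$ satisfies a subadditivity condition (Theorem 3.2).

The second set measures the loss. Our main result, Theorem 4.1, shows that the worst-case ratio of the equal-division price to the unrestricted price is exactly $2(1+\tau)$. It needs no convexity of $g$ and does not depend on the size or depth of the network. For power production costs and convex $g$, we give a further bound that is independent of $\tau$. It is below four percent for the cost functions in the network simulations of KNSZ.

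The closest earlier work is Yu and Zhang (2019), who regard the symmetry of equilibrium networks as a shortcoming and remove it by making the number of suppliers random. They retain equal division. Here asymmetry results from cost minimization alone. In the theory of hierarchies, Keren and Levhari (1979) optimize one span of control for each level, and Goubko (2009) gives lower bounds on cost and conditions under which a constant span is optimal. Their cost structures differ from ours. Our bounds are in the spirit of Roundy (1985), who bounds the loss from integer-ratio restrictions in inventory systems. The proofs combine standard exchange arguments on trees with the Lagrangian method of Everett (1963).

Section 2 sets out the model with unequal division. Section 3 studies when symmetry breaks, Section 4 bounds the resulting loss, and Section 5 offers closing remarks. All proofs are in the appendix.

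## 2. Snakes and Spiders with Unequal Division

### 2.1. Set Up

Producing the final good requires a unit mass of tasks. A firm that performs a mass $v$ in-house pays $c(v)$. If it has $k\in\mathbb N=\{1,2,\ldots\}$ suppliers, it also pays the assembly cost $g(k)$, and its purchases cost $\beta:=1+\tau>1$ times their face value. The following assumptions hold throughout.

- The function $g$ is strictly increasing, with $g(1)=0$ and $g(k)\to\infty$.
- The function $c\colon[0,1]\to\mathbb R_+$ is *admissible*. By this we mean that it is increasing, strictly convex and continuously differentiable, that $c(0)=0$, and that either $c'(0)>0$ or $c(v)=\kappa v^\gamma$ with $\kappa>0$ and $\gamma>1$.

The case $c'(0)>0$ is the setting of Proposition 5.1 in KNSZ. We include power costs because they are used in that paper's examples.

A *shape* is a rooted tree whose vertices are firms. Firm $u$ has $k_u\geq1$ children, which are its suppliers, and $k_u=1$ for all but finitely many $u$. The root sells the final good. Adapting the terms of Baldwin and Venables (2013), we call a firm with $k_u\geq2$ a *spider* and a tree without spiders a *snake*. The *layer* $d(u)$ is the distance from $u$ to the root, and $N_i$ is the number of firms on layer $i$. The sequence $\{N_i\}$ is nondecreasing and eventually constant. Its limit is the number of *legs*.

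A *network* $T$ is a shape together with in-house *loads* $v_u\in[0,1]$. Firms may be idle. The output and cost of $T$, both required to be finite, are

$$
x(T):=\sum_u v_u,\qquad
B(T):=\sum_u\beta^{d(u)}c(v_u)+\sum_u\beta^{d(u)}g(k_u).
$$

We call the two sums in $B(T)$ the *production cost* and the *assembly cost*. Let $s_u$ be the output of the subnetwork rooted at $u$, which is the order that $u$ receives.

**Definition 2.1.** A price function $f\colon[0,1]\to\mathbb R_+$ and a network $T$ with $x(T)=1$ form an *equilibrium* if

1. $f(0)=0$;
2. $f(s)\leq c(v)+g(k)+\beta\sum_{j=1}^k f(t_j)$ for all $k\in\mathbb N$ and all $v,t_1,\ldots,t_k\geq0$ with $s=v+\sum_j t_j\leq1$;
3. $f(s_u)=c(v_u)+g(k_u)+\beta\sum_w f(s_w)$ for every firm $u$, where $w$ ranges over the suppliers of $u$.

Condition 2 rules out profitable entry, and condition 3 sets profits to zero. KNSZ impose condition 2 only for $t_1=\cdots=t_k$. Their allocations are *uniform* networks, meaning that $k_u$ and $v_u$ depend only on the layer of $u$.

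### 2.2. Solution by Dynamic Programming

For $s\in[0,1]$, let

$$
p(s):=\min\{B(T): T\text{ uniform},\ x(T)=s\},\qquad
q(s):=\min\{B(T): x(T)=s\}.
$$

We call $T$ *optimal* if $x(T)\leq1$ and $B(T)=q(x(T))$.

**Proposition 2.1.** *Both minima are attained. The functions $p$ and $q$ are continuous and satisfy*

$$
p(s)=\min_{k\in\mathbb N,\ 0\leq t\leq s}\{c(s-t)+g(k)+\beta k\,p(t/k)\},\tag{1}
$$

$$
q(s)=\min_{k\in\mathbb N,\ t_j\geq0,\ \sum_j t_j\leq s}\Big\{c\Big(s-\sum_{j=1}^k t_j\Big)+g(k)+\beta\sum_{j=1}^k q(t_j)\Big\}.\tag{2}
$$

*If $T$ is optimal and has output one, then $(q,T)$ is an equilibrium. Conversely, every price function $f$ satisfying conditions 1 and 2 has $f\leq q$. In every equilibrium $(f,T)$, the network $T$ is optimal and $f(1)=q(1)$.*

Proposition 5.1 of KNSZ states that, when $c'(0)>0$, equation (1) has exactly one continuous solution lying between $c'(0)s$ and $c(s)$, and that this solution is an equilibrium price function under equal division. Since $p$ lies between these bounds, it is their price function. Clearly $q\leq p$. Hence $p$ withstands entry by firms that divide work unequally if and only if $p=q$.

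The next result describes the networks that form without the restriction.

**Proposition 2.2.** *Every optimal network has the following properties.*

1. *All firms on layer $i$ have the same load $v_i$, and $c'(v_{i+1})=\max\{c'(v_i)/\beta,\ c'(0)\}$.*
2. *If $d(u)<d(w)$, then $k_u\geq k_w$.*
3. *If $g$ is strictly convex and $d(u)=d(w)$, then $|k_u-k_w|\leq1$.*

Part 1 is the Euler equation that KNSZ derive for chains. It implies that firms on the same layer differ only in what they subcontract. Part 2 says that downstream firms have at least as many suppliers as upstream firms, a pattern KNSZ observe in their equal-division simulations.

### 2.3. An Example

Let $c(v)=54v^2$, $g(k)=(k-1)^2$ and $\tau=1/4$. The best loads for a given shape are proportional to $\beta^{-i}$. A shape with assembly cost $A$ therefore produces the final good at cost $A+54/H$, where $H=\sum_iN_i\beta^{-i}$.

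| Shape | $A$ | $H$ | Cost |
|---|---|---|---|
| Snake | 0 | 5 | 10.8 |
| Root with two snakes | 1 | 9 | 7 |
| Root with three snakes | 4 | 13 | 8.154 |
| Root with two suppliers, each with two snakes | 3.5 | 15.4 | 7.006 |
| Root with two suppliers, with two snakes and one snake | 2.25 | 12.2 | 6.676 |

Any other uniform shape either has $A>7$ or is obtained from one listed above by moving its layers of spiders upstream, which raises $A$ and lowers $H$. Hence $p(1)=7$, while the last row gives $q(1)<6.68$. In that row, the root divides its order between two ex ante identical firms in the ratio $9:5$.

## 3. When Does Symmetry Break?

### 3.1. A Given Production Cost

Suppose that no supplier is cheaper to add than the second:

$$
g(k+1)-g(k)\geq g(2)\quad\text{for all }k\in\mathbb N.\tag{3}
$$

Every convex $g$ satisfies (3).

**Theorem 3.1.** *Let (3) hold and fix $\bar s\in(0,1]$. Then $p=q$ on $[0,\bar s]$ if and only if, for each $s\leq\bar s$, some optimal network with output $s$ has at most one spider.*

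*Moreover, if some least-cost uniform network with output $\bar s$ has more than one spider, then $q(s)<p(s)$ for some $s\leq\bar s$. In that case $p$ admits profitable entry.*

The intuition is that equal division forces all firms on a layer to add a supplier together. Without the restriction, they can do so one at a time as output grows. The profitable entry may occur at an order size below $\bar s$, so the theorem does not say that the uniform network at $\bar s$ is itself suboptimal.

### 3.2. All Production Costs

We now drop (3) and ask which assembly technologies justify equal division regardless of $c$.

**Theorem 3.2.** *Fix $g$ and $\tau$. Then $p=q$ for every admissible $c$ if and only if*

$$
g(j+k-1)\leq g(j)+(1+\tau)\,g(k)\quad\text{for all }j,k\geq2.\tag{4}
$$

*If (4) holds, every output $s\leq 1$ is produced by some optimal network with at most one spider. If (4) fails, then $q(1)<p(1)$ for some cost function of the form $c(v)=\kappa(e^{Rv}-1)$.*

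Condition (4) says that a firm never saves on assembly by delegating part of it to a supplier. It holds when $g$ is linear or concave. It fails for every $\tau$ when $g(k)$ is proportional to $(k-1)^\alpha$ with $\alpha>1$, as one sees by taking $k=2$ and $j$ large.

## 4. The Price of Equal Division

### 4.1. A Sharp Bound

Our main result requires neither (3) nor (4).

**Theorem 4.1.** *Under the assumptions of Section 2.1,*

$$
q(s)\leq p(s)<2(1+\tau)\,q(s)\qquad(0<s\leq1).
$$

*For every $\tau>0$, the constant is best possible. The supremum of $p(1)/q(1)$ over convex $g$ and cost functions $c(v)=\kappa(e^{Rv}-1)$ equals $2(1+\tau)$.*

To see where the constant comes from, suppose that a third supplier is prohibitively expensive and that production needs $2^m+1$ legs. An unrestricted network takes a binary tree with $2^m$ legs and adds one spider. A uniform network must add a whole layer of spiders. The new layer has twice as many firms as the previous one, and their costs pass through one more transaction. Thus the worst case tends to a factor of two as $\tau\to0$, although the cost functions that approach it depend on $\tau$.

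The harder part is to show that losses do not accumulate across layers. When tasks are rewarded at a linear shadow price, suppliers on the same layer face identical, independent problems, so a uniform network maximizes surplus. At a suitable shadow price, two uniform maximizers that differ on just one layer bracket the average order placed by the root. We build a uniform network from copies of one of the two.

### 4.2. Power Costs

The worst cases above use production costs with very high curvature. For power costs we have a bound that depends only on the exponent. Let

$$
\rho(\gamma):=\min_{h\geq1}\big\{h^{1-\gamma}+(1-2^{1-\gamma})(h-1)\big\}.
$$

**Proposition 4.2.** *If $c(v)=\kappa v^\gamma$ and $g$ is convex, then $p\leq q/\rho(\gamma)$ for every $\tau>0$.*

For quadratic costs, $\rho(2)=\sqrt2-1/2$, so equal division raises prices by less than 9.4 percent. The networks in Figure 4 of KNSZ use $\gamma=3/2$ and a convex $g$. Since $1/\rho(3/2)\approx1.0393$, the loss there is below four percent. We do not claim that these two constants are sharp.

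## 5. Conclusion

Identical firms in a deterministic Coasian network can have good reason to treat their suppliers differently. With convex assembly costs, equal-division prices withstand entry only when a single spider suffices for every order. The error in prices is nevertheless bounded, and the exact worst-case factor is $2(1+\tau)$. For power costs of moderate curvature and convex assembly costs, the equal-division model is a good guide to prices even when it predicts the wrong shape.

It would be useful to find the sharp constant for power costs, and to learn whether a similar bound holds when the number of suppliers is random.

## Appendix A

### A.1. Preliminary Results

For $0\leq\lambda\leq c'(1)$, let $\nu(\lambda)$ be the unique maximizer of $\lambda v-c(v)$ over $[0,1]$. The function $\nu$ is continuous and nondecreasing, with $\nu(0)=0$, $\nu(c'(1))=1$ and

$$
c'(\nu(\lambda))=\max\{\lambda,c'(0)\}.\tag{5}
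$$

Admissibility gives

$$
V:=\sum_{i\geq0}\nu(c'(1)\beta^{-i})<\infty,
$$

since the terms either vanish eventually or decline geometrically.

We use two elementary facts repeatedly. First, only finitely many shapes have assembly cost below a given bound, because such a bound limits both the layers on which spiders occur and their numbers of suppliers. Second, multiplying all loads by $z\in[0,1]$ multiplies output by $z$ and production cost by at most $z$. In particular, $p(s)\leq B(S)$ for every uniform $S$ with $x(S)\geq s$.

**Lemma A.1.** *Fix a shape and $s\in[0,1]$.*

1. *There is a unique choice of loads with output $s$ that minimizes production cost. It has the form $v_u=\nu(\mu\beta^{-d(u)})$ for some $\mu\in[0,c'(1)]$.*
2. *The minimal production cost $C(s)$ is continuous in $s$.*
3. *A shape with $N_i'\geq N_i$ for all $i$ has minimal production cost at most $C(s)$. The inequality is strict if $N_i'>N_i$ for some $i$ with $\nu(\mu\beta^{-i})>0$.*

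*Proof.* The series $\sum_iN_i\nu(\mu\beta^{-i})$ converges uniformly on $[0,c'(1)]$. It equals zero at $\mu=0$ and is at least one at $\mu=c'(1)$, so it equals $s$ for some $\mu$. The corresponding loads uniquely maximize $\mu v_u-\beta^{d(u)}c(v_u)$ at each firm, and their production cost $C$ is at most $\mu s$. Any other loads with output $s'$ therefore have production cost greater than $C+\mu(s'-s)$. This proves part 1. It also shows that $C(s')-C(s)\geq-c'(1)|s'-s|$ for all $s$ and $s'$, which proves part 2.

For part 3, place the same loads on $N_i$ of the $N_i'$ firms on each layer and leave the others idle. Under the stated condition, these loads are not constant on layer $i$. By part 1 they can be strictly improved. ∎

The next lemma provides cost functions under which a prescribed number of legs is necessary and sufficient for cheap production.

**Lemma A.2.** *Given integers $M\geq2$ and $D\geq1$ and numbers $\varepsilon,L>0$, there are $\kappa,R>0$ such that $c(v)=\kappa(e^{Rv}-1)$ has the following properties.*

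1. *Every shape with $N_D\geq M$ can produce output one at production cost at most $\varepsilon$.*
2. *Every network with output one and fewer than $M$ legs has production cost greater than $L$.*

*Proof.* For a large integer $n$, set

$$
R=\tfrac12Mn(n+1)\ln\beta,\qquad \kappa=\frac{\varepsilon}{Mn\beta^{D+n}}.
$$

For $i=1,\ldots,n$, assign the load $i\ln\beta/R$ to $M$ firms on layer $D+n-i$. These $Mn$ loads sum to one, and each contributes at most $\kappa\beta^{D+n}$ to production cost. This proves part 1.

Let $\bar n=\lceil\log_\beta(L/\kappa)\rceil=n+O(\ln n)$. If production cost is at most $L$, then each load on layer $i$ is at most $R^{-1}\ln(1+\beta^{\bar n-i})$. With at most $M-1$ firms on each layer, output is at most

$$
\frac{M-1}{R}\sum_{i\geq0}\ln(1+\beta^{\bar n-i})
\leq\frac{M-1}{R}\left[\frac{\bar n(\bar n+1)}2\ln\beta+(\bar n+1)\ln2+\frac1\tau\right].
$$

The right side tends to $(M-1)/M<1$ as $n\to\infty$. This proves part 2. ∎

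Let $\mathscr N_K$ be the set of networks in which no firm has more than $K$ suppliers. Their outputs may exceed one.

**Lemma A.3.** *Fix $K\in\mathbb N$ and $y\in(0,1]$. There exist $\lambda\in[0,c'(1)]$, $F\geq0$ and uniform networks $S_1,S_2\in\mathscr N_K$, both with load $\nu(\lambda\beta^{-i})$ on layer $i$, such that*

1. *$\lambda x(T)-B(T)\leq F$ for all $T\in\mathscr N_K$, with equality at $S_1$ and $S_2$;*
2. *$0<x(S_1)\leq y\leq x(S_2)\leq Kx(S_1)$.*

*If $g$ is convex, we can also require $x(S_2)\leq2x(S_1)$.*

*Proof.* For $\lambda\in[0,c'(1)]$, let

$$
F(\lambda):=\sup_{T\in\mathscr N_K}\{\lambda x(T)-B(T)\}.
$$

An idle snake shows that $F(\lambda)\geq0$. For a given shape, the unique best loads are $\nu(\lambda\beta^{-i})$, and the resulting output and objective are continuous in $\lambda$ by uniform convergence.

With these loads, any snake inside the network contributes at most $c'(1)V$ to the objective. Choose $D$ with $\beta^Dg(2)>Kc'(1)V$. If a deepest spider lies on layer $D$ or beyond, deleting all but one of its snakes strictly raises the objective. Hence $F$ is a maximum over finitely many shapes, so it is finite and continuous. Moreover, no maximizer has a spider on layer $D$ or beyond.

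Splitting a network at its root gives

$$
F(\lambda)=\lambda\nu(\lambda)-c(\nu(\lambda))+\max_{1\leq k\leq K}\{k\beta F(\lambda/\beta)-g(k)\}.\tag{6}
$$

Let $\Gamma(\lambda)$ be the set of maximizing $k$, and pick any $k_i\in\Gamma(\lambda\beta^{-i})$ for $i\geq0$. Consider a network that uses the loads $\nu(\lambda\beta^{-i})$ and supplier numbers $k_i$ on layers $i<n$, and continues from each firm on layer $n$ with a maximizer for $\lambda\beta^{-n}$. By (6), it is a maximizer for $\lambda$. As $n$ is arbitrary, $k_i=1$ for all $i\geq D$. Taking $n=D$ then shows that the uniform network defined by $\{k_i\}$ is a maximizer.

Let $\underline x(\lambda)$ and $\overline x(\lambda)$ be the outputs obtained by choosing the smallest and the largest $k_i$ on every layer. Continuity of $F$ implies that $\Gamma(\lambda')\subset\Gamma(\lambda)$ for $\lambda'$ near $\lambda$. Only the first $D$ choices can vary, so $\underline x$ is lower semicontinuous and $\overline x$ is upper semicontinuous. The sets $\{\underline x\leq y\}$ and $\{\overline x\geq y\}$ are therefore closed. They cover $[0,c'(1)]$ and contain $0$ and $c'(1)$, respectively. By connectedness they have a common point $\lambda$. Set $F=F(\lambda)$.

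Now pass from the smallest choices to the largest, one layer at a time. Each step gives a uniform maximizer and multiplies output by a factor in $[1,K]$. Two consecutive networks, possibly equal, bracket $y$, and we take these as $S_1$ and $S_2$. If $g$ is convex, each set $\Gamma(\lambda\beta^{-i})$ is an interval of integers. We can then raise each $k_i$ in steps of one, so that no step more than doubles output. ∎

### A.2. Proofs for Section 2

*Proof of Proposition 2.1.* A single active firm produces $s$ at cost $c(s)\leq c(1)$, so only finitely many shapes are relevant. Attainment and continuity follow from Lemma A.1. Splitting a network at its root gives (1) and (2). Every subnetwork of an optimal network is optimal, since otherwise it could be replaced. Hence $(q,T)$ satisfies Definition 2.1 whenever $T$ is optimal with output one.

Let $f$ satisfy conditions 1 and 2, and let $T$ have output $s\leq1$. Form $T_n$ by moving all loads beyond layer $n$ to the root. Applying condition 2 on layers $0,\ldots,n$ and condition 1 on layer $n+1$ gives $f(s)\leq B(T_n)$. Since $B(T_n)\to B(T)$, we obtain $f\leq q$.

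If $(f,T)$ is an equilibrium, iterating condition 3 and using $f\geq0$ gives $f(1)\geq B(T)\geq q(1)$. As $f\leq q$, both inequalities are equalities. ∎

*Proof of Proposition 2.2.* Part 1 follows from Lemma A.1 and (5).

For part 2, suppose that $d(u)<d(w)$ and $k_u<k_w$. Transfer $k_w-k_u$ suppliers of $w$, together with their subnetworks, to $u$. These subnetworks move downstream, so their contribution to cost does not rise. The assembly costs of $u$ and $w$ change in total by

$$
(\beta^{d(u)}-\beta^{d(w)})(g(k_w)-g(k_u))<0,
$$

which contradicts optimality.

For part 3, if $k_w\geq k_u+2$, then transferring one supplier from $w$ to $u$ lowers cost by strict convexity of $g$. ∎

### A.3. Proofs for Section 3

Let $e(T):=\sum_{u\neq\text{root}}(k_u-1)$ count the legs created away from the root. Proposition 2.2 has two consequences.

- **(a)** An optimal network with at most one spider is uniform, because any spider must be the root.
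- **(b)** An optimal uniform network with $e>0$ has at least two spiders other than the root, because the root and all of its suppliers must be spiders.

*Proof of Theorem 3.1.* The "if" direction follows from (a). For the remaining claims, suppose that $p=q$ on $[0,\bar s]$. Least-cost uniform networks with these outputs are then optimal. By (b), it suffices to show that no optimal network with output at most $\bar s$ has $e\geq2$.

Suppose that one does. There are finitely many relevant shapes, and each is optimal on a closed set of outputs. We can therefore choose such a network $T$ with the smallest output $s$. Let $v_i=\nu(\mu\beta^{-i})$ be its loads, and put $\ell_i:=\sum_{j\geq i}v_j$.

Take a deepest spider $w$, on layer $d\geq1$. Each supplier of $w$ heads a snake with output $\ell_{d+1}$. We have $\ell_{d+1}>0$, since otherwise deleting one snake would save assembly cost. As loads are nonincreasing, $v_1\geq v_{d+1}>0$. Delete one of these snakes to obtain $T^-$, and let $C_0$ be the snake's contribution to production cost. Then

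$$
B(T)=B(T^-)+\beta^d[g(k_w)-g(k_w-1)]+C_0.
$$

Let $S$ be an optimal uniform network with the same output as $T^-$. Minimality of $s$ and (b) give $e(S)=0$. Attach the deleted snake to a firm on layer $d$ of $S$. The resulting network $T'$ has output $s$, and (3) gives

$$
B(T')=B(S)+\beta^dg(2)+C_0\leq B(T^-)+\beta^dg(2)+C_0\leq B(T).
$$

Since $T$ is optimal, equality holds throughout. Thus both $T'$ and $T^-$ are optimal. Minimality of $s$ now forces $e(T^-)=1$.

The optimal networks $T'$ and $T$ share the positive load $v_{d+1}$ on layer $d+1$. By Lemma A.1 and (5), they have the same multiplier $\mu=\beta^{d+1}c'(v_{d+1})$. Hence $S$ also has loads $\{v_i\}$.

Let $j$ and $k$ be the numbers of suppliers of the roots of $S$ and $T^-$, respectively. Let $d'\in\{1,\ldots,d\}$ be the layer of the only spider of $T^-$ other than the root. Equating the outputs of $S$ and $T^-$ yields

$$
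v_0+j\ell_1=v_0+k\ell_1+\ell_{d'+1}.
$$

This is impossible, because $j-k$ is an integer and $0<\ell_{d'+1}<\ell_1$. ∎

*Proof of Theorem 3.2.* **Sufficiency.** Let (4) hold, and choose an optimal network with output $s$ and as few spiders as possible. Suppose that it has more than one. By Proposition 2.2, the root has $j\geq2$ suppliers, and one of them, $w$, has $k\geq2$. Transfer $k-1$ suppliers of $w$ to the root. The transferred subnetworks cost no more than before, and by (4) the combined assembly cost of the root and $w$ does not rise. This gives an optimal network with fewer spiders, a contradiction. Hence $p(s)=q(s)$ by (a).

**Necessity.** Let $a(M)$ be the least assembly cost of a shape with $M$ legs. Then $a(M)\leq g(M)$. Also, $a$ is strictly increasing, because deleting a snake at a deepest spider removes one leg and lowers assembly cost. If (4) fails at $(j,k)$, then $a(j+k-1)<g(j+k-1)$. Let $M$ be the smallest integer with $a(M)<g(M)$.

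Let $a^+$ be the smallest value above $a(M)$ taken by the assembly cost of any shape. Apply Lemma A.2 with $L=a^+$ and $\varepsilon<a^+-a(M)$, choosing $D$ so that some shape attaining $a(M)$ has $N_D=M$. Then $q(1)<a^+$. Every optimal network with output one therefore has at least $M$ legs and assembly cost at most $a(M)$. It follows that it has exactly $M$ legs and assembly cost $a(M)$.

Suppose that such a network $T$ is uniform. Since $a(M)<g(M)$, we have $e(T)>0$. By (b), there are at least two spiders other than the root. Take a deepest one, with $k$ suppliers on layer $d\geq1$, and delete $k-1$ of its snakes. The remaining shape has $M'=M-k+1$ legs. It still has a spider other than the root, so $M'$ exceeds the number of firms on layer one of $T$. Minimality of $M$ gives

$$
g(M')=a(M')\leq a(M)-\beta^dg(k).
$$

Consider the shape whose only spiders are a root with $M'$ suppliers and one firm on layer one with $k$ suppliers. Its assembly cost is $g(M')+\beta g(k)\leq a(M)$. It has more firms than $T$ on layer one and $M$ firms on every later layer. The load on layer one of $T$ is positive, since otherwise only the root would be active and a snake would be cheaper. By Lemma A.1, the new shape has strictly lower production cost. This contradicts optimality of $T$, so $q(1)<p(1)$. ∎

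### A.4. Proofs for Section 4

Write $a_m:=\sum_{i=0}^{m-1}(2\beta)^i$, so that $a_{m+1}=1+2\beta a_m$.

*Proof of Theorem 4.1.* **Upper bound.** Let $T$ be optimal with output $s>0$. Suppose that its root has load $v$ and $K$ suppliers. By Proposition 2.2, $T\in\mathscr N_K$. Put $t=s-v$, and let $b$ be the sum of the costs of the $K$ supplier subnetworks, each viewed as a network in its own right. Then

$$
q(s)=c(v)+g(K)+\beta b.\tag{7}
$$

If $T$ has at most one spider, then $p(s)=q(s)>0$ by (a), and we are done. Otherwise $K\geq2$, $t>0$ and

$$
b\geq g(2).\tag{8}
$$

*Case 1: $K=2$.* Let $d$ be the deepest layer containing a spider. By Proposition 2.2, every firm on an earlier layer has two suppliers. The assembly cost of $T$ is therefore at least $(a_d+1)g(2)$.

Consider the uniform shape with two suppliers per firm on layers $0,\ldots,d$ and one thereafter. It has at least as many firms as $T$ on every layer, so its minimal production cost is no higher. Its assembly cost is $(1+2\beta a_d)g(2)<2\beta(a_d+1)g(2)$. Hence $p(s)<2\beta q(s)$.

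For the other two cases, let $K\geq3$. Apply Lemma A.3 with $y=t/K$, and write $x_j=x(S_j)$ and $b_j=B(S_j)$. Thus $\lambda x_j=b_j+F$ for $j=1,2$. Summing the inequality in that lemma over the supplier subnetworks gives

$$
b\geq\lambda t-KF.\tag{9}
$$

With $r:=t/x_1\geq K$, this becomes

$$
b\geq rb_1+(r-K)F.\tag{10}
$$

*Case 2: $K\geq3$ and $r\leq2K$.* We claim that there is a uniform network $U$ with

$$
x(U)\geq t/2\quad\text{and}\quad B(U)\leq g(K)+\beta\big(b-\tfrac12g(2)\big).\tag{11}
$$

If $S_1$ contains a spider, then $b_1\geq g(2)$. Let $U$ consist of an idle root and $m=\lceil r/2\rceil\leq K$ copies of $S_1$. Its output is $mx_1\geq t/2$. Since $r\geq3$, we have $m\leq r-1$, and (10) gives

$$
mb_1\leq rb_1-b_1\leq b-g(2).
$$

If $S_1$ is a snake, multiply its loads by $r/(2K)\leq1$, and let $U$ consist of an idle root and $K$ copies of the result. Its output is $t/2$. A snake has no assembly cost, so by (10) and (8) the copies together cost at most

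$$
rb_1/2\leq b/2\leq b-g(2)/2.
$$

In either situation (11) holds. Now give a new root the load $v$ and two copies of $U$ as suppliers. This uniform network has output at least $s$, so

$$
p(s)\leq c(v)+g(2)+2\beta B(U)
\leq c(v)+2\beta[g(K)+\beta b]-(\beta^2-1)g(2).
$$

By (7), the right side is less than $2\beta q(s)$.

*Case 3: $K\geq3$ and $r>2K$.* Now (10) gives $b\geq2Kb_1+KF$. In particular,

$$
K(b_1+F)\leq b\quad\text{and}\quad Kb_1\leq b/2.\tag{12}
$$

An idle root with $K$ copies of $S_1$ belongs to $\mathscr N_K$. Part 1 of Lemma A.3 therefore gives $K\lambda x_1-g(K)-\beta Kb_1\leq F$. Substituting $\lambda x_1=b_1+F$ and using (12), we obtain

$$
(K-1)F\leq g(K)+\tau Kb_1\leq g(K)+\tau b/2.\tag{13}
$$

Let $m=\lceil t/x_2\rceil$, so that $1\leq m\leq K$. Using (9) and $x_2\leq Kx_1$, followed by (12) and (13), we have

$$
\begin{aligned}
mb_2=\lambda mx_2-mF
&\leq\lambda t+\lambda x_2-F\\
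&\leq b+K(b_1+F)+(K-1)F\\
&\leq(2+\tau/2)\,b+g(K).
\end{aligned}
$$

A root with load $v$ and $m$ copies of $S_2$ forms a uniform network with output at least $s$. Hence

$$
p(s)\leq c(v)+g(K)+\beta mb_2
\leq c(v)+(1+\beta)g(K)+(2+\tau/2)\beta b.
$$

Both $1+\beta$ and $2+\tau/2$ are less than $2\beta$, so (7) gives $p(s)<2\beta q(s)$.

**Sharpness.** Fix $m\geq1$, and define the convex assembly cost

$$
g(1)=0,\qquad g(k)=1+(k-2)a_{m+1}\quad(k\geq2).
$$

Choose $c$ from Lemma A.2 with $M=2^m+1$, $D=m+1$, $\varepsilon=1$ and $L=a_{m+1}$.

Consider the shape whose spiders, each with two suppliers, are all firms on layers $0,\ldots,m-1$ and one firm on layer $m$. It has $N_{m+1}=M$ and assembly cost $a_m+\beta^m$. Thus

$$
q(1)\leq a_m+\beta^m+1.
$$

Next consider any uniform network with output one. If it has fewer than $M$ legs, its production cost exceeds $a_{m+1}$. If some firm has three or more suppliers, its assembly cost exceeds $a_{m+1}$. Otherwise it has at least $m+1$ layers of spiders with two suppliers each. Counting from zero, the $j$th such layer contains $2^j$ firms and lies at distance at least $j$ from the root. Assembly cost is then at least $a_{m+1}$.

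Therefore $p(1)\geq a_{m+1}$. Since $a_m\geq(2\beta)^{m-1}$,

$$
\frac{p(1)}{q(1)}\geq\frac{1+2\beta a_m}{a_m+\beta^m+1}\longrightarrow2\beta\qquad(m\to\infty).\qquad∎
$$

*Proof of Proposition 4.2.* Fix $s>0$, choose $K$ so that $\mathscr N_K$ contains an optimal network with output $s$, and apply Lemma A.3 with $y=s$. Writing $x_j=x(S_j)$ and $b_j=B(S_j)$, we have $x_1\leq s\leq x_2\leq2x_1$ and

$$
q(s)\geq\lambda s-F=b_1+\lambda(s-x_1).\tag{14}
$$

If $x_1=x_2$, then $p(s)\leq b_1\leq q(s)$, and we are done because $0<\rho(\gamma)\leq1$. Otherwise put $h=s/x_1$, $r=x_2/x_1$ and $\sigma=\lambda x_1/\gamma$, so that $1\leq h\leq r\leq2$ and $r>1$.

The loads of $S_1$ and $S_2$ satisfy $\beta^ic'(v_i)=\lambda$. Since $vc'(v)=\gamma c(v)$, their production costs are $\sigma$ and $\sigma r$. Let $A$ be the assembly cost of $S_1$. As $b_2-b_1=\gamma\sigma(r-1)$, the assembly cost of $S_2$ is $A+(\gamma-1)\sigma(r-1)$. Rescaling the loads of either network to output $s$ shows that $p(s)-A\leq\min\{P_1,P_2\}$, where

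$$
P_1:=\sigma h^\gamma,\qquad P_2:=(\gamma-1)\sigma(r-1)+r^{1-\gamma}P_1.
$$

With $\omega:=(h-1)/(r-1)\in[0,1]$, inequality (14) gives

$$
q(s)-A\geq\sigma+\gamma\sigma(h-1)=(h^{1-\gamma}-\omega r^{1-\gamma})P_1+\omega P_2.
$$

Both coefficients on the right are nonnegative. Their sum is

$$
h^{1-\gamma}+(h-1)\frac{1-r^{1-\gamma}}{r-1}
\geq h^{1-\gamma}+(h-1)(1-2^{1-\gamma})\geq\rho(\gamma),
$$

where the first inequality uses $r\leq2$ and convexity of $z\mapsto z^{1-\gamma}$. Hence

$$
q(s)\geq A+\rho(\gamma)(p(s)-A)\geq\rho(\gamma)\,p(s).\qquad∎
$$
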